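\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{known}{Theorem}
\renewcommand{\theknown}{\Alph{known}}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ent}{\operatorname{Ent}}

\begin{document}

\title[Scalar Approximation of Gaussian Partial Maxima]{Scalar Approximation of Partial Maxima of Tight Gaussian Sequences in Banach Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\{X_k\}$ be centered, jointly Gaussian vectors in a separable Banach space, with uniformly tight laws. If the sequence is stationary or almost surely unbounded, we construct non-random functionals $f_k$ in the dual unit ball such that $\max_{k\le n}\|X_k\|-\max_{k\le n}f_k(X_k)\to0$ almost surely. No decay of correlations is assumed. For jointly Gaussian sequences this gives necessary and sufficient conditions for the strong law of Kuelbs and Zinn, and shows that it is equivalent to the corresponding weak law.
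\end{abstract}

\maketitle

\section{Introduction}\label{intro}

Laws of large numbers for the maximum of a real Gaussian sequence go back to Berman \cite{berman} and Pickands \cite{pickands}. Kuelbs and Zinn \cite{KZ} extended them to norms of Banach-valued Gaussian vectors. Their theorem passes from a scalar law to a vector law when the scalar maxima grow at the largest possible rate. Here we show that, for tight jointly Gaussian sequences which are unbounded or stationary, the vector maxima always agree up to $o(1)$ with the maxima of a suitable scalar sequence. We begin with the two results closest to ours.

\medskip
{\bf Notation}: We write $Lx=\max\{1,\log x\}$. The space $B$ is a real separable Banach space, and $U^*$ is the closed unit ball of its dual. For centered Gaussian vectors $X_k$ in $B$ we put
\[
M_n=\max_{1\le k\le n}\|X_k\|,\qquad \Gamma_k=\sup_{f\in U^*}\big(\E f(X_k)^2\big)^{1/2}.
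\]
A functional attaining this supremum is \emph{extremal} for $X_k$, and $X_k$ is non-degenerate if $\Gamma_k>0$. The sequence is \emph{tight} if its laws are uniformly tight, and \emph{jointly Gaussian} if $(X_1,\dots,X_n)$ is Gaussian in $B^n$ for each $n$.

\begin{known}[Pickands \cite{pickands}]
Let $\{\xi_k\}$ be a stationary Gaussian sequence of standard normal variables whose correlations satisfy $r_nLn\to0$. Then $\max_{k\le n}\xi_k-\sqrt{2Ln}\to0$ a.s.
\end{known}

\begin{known}[{Kuelbs and Zinn \cite[Theorem 2.1]{KZ}}]\label{KZthm}
Let the $X_k$ be centered non-degenerate Gaussian vectors whose laws converge weakly to a non-degenerate Gaussian law. Then $\Gamma_k\to\Gamma>0$, and a.s.
\begin{equation}\label{KZupper}
\limsup_{n\to\infty}\Big[\max_{k\le n}\|X_k\|/\Gamma_k-\sqrt{2Ln}\Big]\le0.
\end{equation}
The bracket tends to zero a.s.\ if, for extremal functionals $f_k$,
\begin{equation}\label{KZhyp}
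\liminf_{n\to\infty}\Big[\max_{k\le n}f_k(X_k)/\Gamma_k-\sqrt{2Ln}\Big]\ge0\quad\text{a.s.}
\end{equation}
If $\Gamma_k/\Gamma-1=o((Lk)^{-1/2})$, both conclusions also hold for $M_n/\Gamma-\sqrt{2Ln}$.
\end{known}

\begin{remark}\label{notnec}
Kuelbs and Zinn point out that (\ref{KZhyp}) can be hard to verify. It is also not necessary. In $\R^2$ with the maximum norm, let $X_k=(g,(1-1/k)\varepsilon_k)$, where $g,\varepsilon_1,\varepsilon_2,\dots$ are independent standard normals. Then $\Gamma_k=1$ and $M_n-\sqrt{2Ln}\to0$ a.s., but every extremal functional gives $f_k(X_k)=\pm g$.
\end{remark}

For real stationary sequences, Mittal and Ylvisaker \cite{MY} and McCormick \cite{mccormick} obtained finer strong laws when the correlations decay more slowly but with some regularity. The leading term is then $\sqrt{2(1-r_n)Ln}$, which can be far from $\sqrt{2Ln}$. In Banach spaces, the bound (\ref{KZupper}) comes from the clustering theorem of Goodman and Kuelbs \cite{GK}; see also Talagrand \cite{talagrand} and Goodman \cite{goodman}. Bounds for $\E M_n$ in terms of the numbers $\E\|X_k\|$ and $\Gamma_k$ are given by Hyt\"onen and Veraar \cite{HV}. These Banach space estimates use only the individual laws, so they cannot locate $M_n$ when dependence makes it appreciably smaller than in the independent case.

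Our main result, Theorem \ref{main}, does take the dependence into account. For a centered jointly Gaussian sequence we choose $f_n$ greedily, so as to increase the expected scalar maximum as much as possible. If the sequence is tight, and is either stationary or a.s.\ unbounded, then
\begin{equation}\label{headline}
M_n-\max_{k\le n}f_k(X_k)\longrightarrow0\quad\text{a.s.}
\end{equation}
Thus a weak or strong law holds for $M_n$, with any centering, exactly when it holds for this one real Gaussian sequence.

The proof rests on an extension of Talagrand's tail estimate \cite{talagrand} in which the constant level is replaced by a convex Lipschitz function of the underlying Gaussian variables. We keep his division of the index set into small cells. The use of a separate exponential tilt on each cell is modeled on the work of Chatterjee and Dembo \cite{CD} and Eldan \cite{eldan} on nonlinear large deviations, and the tilted measures are controlled by an inequality of Harg\'e \cite{harge}. The greedy rule itself is familiar from submodular maximization \cite{FNW}.

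Section \ref{scalar} contains (\ref{headline}), a non-asymptotic version which needs no tightness, and an optimal rate under an entropy condition. Section \ref{criteria} returns to Theorem \ref{KZthm}. There weak convergence is relaxed to tightness, and the rate condition on $\Gamma_k$ is removed by an explicit change of centering. For jointly Gaussian sequences we then give necessary and sufficient conditions for the strong law. Section \ref{continuous} treats continuous time, and Section \ref{barrier} proves the tail estimate.

\section{Scalar Approximation for Partial Maxima of Sequences}\label{scalar}

With the weak$^*$ topology, $U^*$ is compact and metrizable. Fix a closed set $F\subseteq U^*$ such that $\|x\|=\sup_{f\in F}f(x)$ for all $x\in B$. One may always take $F=U^*$. For $f,g\in F$ let $\varrho_k(f,g)^2=\E(f(X_k)-g(X_k))^2$, and put
\[
\omega_k(\delta)=\E\sup\{f(X_k)-g(X_k): f,g\in F,\ \varrho_k(f,g)\le\delta\}.
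\]
Let $N_k(\delta)$ be the largest size of a subset of $F$ whose mutual $\varrho_k$-distances exceed $\delta$.

We use the inequalities of Sudakov and Dudley, and the equivalence of the median and moments of a Gaussian norm, as found in \cite{LT}. We also use Gaussian concentration \cite{ledoux}: if $G$ is a standard Gaussian vector in $\R^\ell$ and $h$ is $\lambda$-Lipschitz, then
\begin{equation}\label{conc}
\E e^{\beta h(G)}\le\exp\big(\beta\,\E h(G)+\beta^2\lambda^2/2\big),\qquad\beta\in\R.
\end{equation}
Tightness enters only through the following standard lemma.

\begin{lemma}\label{tight}
If the centered Gaussian vectors $X_k$ form a tight sequence, then $\sup_k\E\|X_k\|^2<\infty$, and
\[
\lim_{\delta\to0}\sup_k\omega_k(\delta)=0,\qquad
\lim_{\delta\to0}\sup_k\delta^2\log N_k(\delta)=0.
\]
\end{lemma}

\begin{proof}
The medians of $\|X_k\|$ are bounded, hence so are the second moments. Given $\epsilon>0$, the Cauchy--Schwarz inequality provides a compact set $K$ with $\E\|X_k\|I(X_k\in K^c)\le\epsilon$ for all $k$. By the Arzel\`a--Ascoli theorem, $F$ has a finite partition $A_1,\dots,A_r$ such that $\sup_K|f-g|\le\epsilon$ whenever $f,g$ lie in the same cell. Consequently
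\[
\E\max_{i\le r}\sup_{f,g\in A_i}\big(f(X_k)-g(X_k)\big)\le3\epsilon .
\]
Fix $k$ and $\delta$. From each $A_i\times A_j$ containing a pair at $\varrho_k$-distance at most $\delta$, select one such pair. Comparison with the selected pairs gives $\omega_k(\delta)\le r^2\delta+6\epsilon$. Some cell contains at least $N_k(\delta)/r$ points with mutual distances exceeding $\delta$, so Sudakov's inequality gives $\delta^2\log(N_k(\delta)/r)\le C\epsilon^2$ with $C$ absolute. Let $\delta\to0$ and then $\epsilon\to0$.
\end{proof}

The functionals are defined recursively. Put $Z_0=0$. Given $Z_{n-1}$, choose $f_n\in F$ to maximize $\E(f(X_n)-Z_{n-1})^+$ over $f\in F$, and set
\begin{equation}\label{greedy}
Z_n=\max\{Z_{n-1},f_n(X_n)\}=\max\{0,f_1(X_1),\dots,f_n(X_n)\}.
\end{equation}
A maximizer exists by compactness and dominated convergence. The $f_n$ are non-random, and $0\le Z_n\le M_n$.

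\begin{theorem}\label{main}
Let $\{X_k\}$ be a centered jointly Gaussian sequence in $B$ with $\eta=\sup_k\E\|X_k\|<\infty$, and define $Z_n$ by (\ref{greedy}).

\noindent(a) There is an absolute constant $C$ such that
\begin{equation}\label{uniform}
P\Big(\sup_{n\ge1}(M_n-Z_n)>t\eta\Big)\le Ce^{-t/C},\qquad t>0.
\end{equation}

\noindent(b) If the sequence is tight, then with probability one
\begin{equation}\label{onestep}
\limsup_{n\to\infty}\big[\|X_n\|-Z_{n-1}\big]\le0.
\end{equation}

\noindent(c) If the sequence is tight and $M_n\to\infty$ a.s., or if it is stationary, then $M_n-Z_n\to0$ a.s.\ and in $L^p$ for every $p<\infty$. In particular, (\ref{headline}) holds.
\end{theorem}

\begin{corollary}\label{rate}
In the setting of Theorem \ref{main}, suppose $M_n\to\infty$ a.s. Suppose also that $\log N_k(\delta)\le A\delta^{-\alpha}$ for all $k$ and $\delta>0$, where $A<\infty$ and $0<\alpha<2$. Then with probability one
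\[
M_n-Z_n=O(M_n^{-\kappa}),\qquad \kappa=\frac{2-\alpha}{2+\alpha}.
\]
\end{corollary}

\begin{remark}
Taking $X_k=0$ for $k>n$ in (a), we find that all centered jointly Gaussian $X_1,\dots,X_n$ satisfy
\[
\E Z_n\le\E\max_{k\le n}\|X_k\|\le\E Z_n+C\max_{k\le n}\E\|X_k\|
\]
with $C$ absolute. The coefficient of $\E Z_n$ is one on both sides.
\end{remark}

\begin{remark}
Tightness cannot be replaced by $\eta<\infty$ in (c). In $\R\oplus_1\ell_2$ let $X_k=(\varepsilon_k,k^{-1/2}G_k)$, where $\varepsilon_k$ is standard normal, $G_k$ is standard Gaussian on the first $k$ coordinates, and all of these are independent. Then $\|X_k\|-|\varepsilon_k|\to1$, so $M_n-\sqrt{2Ln}\to1$ a.s. But $\Gamma_k^2=1+1/k$, and the Borel--Cantelli lemma gives $\limsup_n[\max_{k\le n}f_k(X_k)-\sqrt{2Ln}]\le0$ a.s.\ for every non-random choice of $f_k\in U^*$.
\end{remark}

\begin{remark}
The exponent $\kappa$ is best possible. Let $\delta_i=(\log(i+2))^{-1/\alpha}$, and let the $X_k$ be independent copies of
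\[
X=\big((1-\delta_i^2)^{1/2}g+\delta_i\varepsilon_i\big)_{i\ge1}
\]
in the space of convergent sequences, with $g,\varepsilon_i$ independent standard normals. Let $F$ consist of the coordinates, the limit functional, and their negatives. Then $\Gamma_k=1$. The entropy condition holds because the $i$th coordinate is within $\sqrt2\,\delta_i$ of $g$ in $L^2$.

Put $b=\sqrt{2\log n}$ and choose $N$ with $\delta:=\delta_N\sim\frac12b^{-2/(2+\alpha)}$. Among $X_1,\dots,X_n$ take the vector with the largest copy of $g$, and inspect its coordinates $N\le i\le2N$. With probability tending to one this gives
\[
M_n\ge(1-\delta^2)\big(b-2b^{-1}\log b\big)+\delta^{1-\alpha/2}\ge b+b^{-\kappa}/5,
\]
while $M_n\le2b$. On the other hand, $P(\max_{k\le n}f_k(X_k)>b)\to0$ for every non-random choice of $f_k\in U^*$, by the union bound.
\end{remark}

The proofs depend on the next proposition, which is established in Section \ref{barrier}. For a finite set $T\subseteq\R^\ell$ write
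\[
\omega(\delta)=\E\max\{\langle t-s,G\rangle:s,t\in T,\ |t-s|\le\delta\},
\]
and let $N(\delta)$ be the largest size of a subset of $T$ whose mutual Euclidean distances exceed $\delta$.

\begin{proposition}\label{key}
Let $T$ be a finite subset of the unit ball of $\R^\ell$, and let $\phi:\R^\ell\to\R$ be convex and $1$-Lipschitz. Let $u\ge3$ and $x\ge16/u$, and assume
\begin{equation}\label{small}
\omega(\delta)\le\frac x4\quad\text{and}\quad\delta^2\log N(\delta)\le\frac{x^2}{16}
\qquad\text{for }0<\delta\le\sqrt{2x/u}.
\end{equation}
If $P(\langle t,G\rangle>\phi(G))\le e^{-u^2}$ for every $t\in T$, then
\[
P\Big(\max_{t\in T}\langle t,G\rangle>\phi(G)+x\Big)\le6u^2e^{-xu/16}e^{-u^2}.
\]
\end{proposition}

\begin{proof}[Proof of Theorem \ref{main} and Corollary \ref{rate}]
The case $\eta=0$ is trivial. By scaling assume $\eta=1/2$, so that $\Gamma_k\le\eta\sqrt{\pi/2}\le1$. Put
\[
m_n=\E Z_n,\qquad d_n=m_n-m_{n-1}=\max_{f\in F}\E(f(X_n)-Z_{n-1})^+.
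\]
The variable $f_n(X_n)-Z_{n-1}$ is a $2$-Lipschitz function of a standard Gaussian vector and has mean $-m_{n-1}$. Hence (\ref{conc}) gives
\begin{equation}\label{increment}
d_n\le\int_0^\infty e^{-(m_{n-1}+z)^2/8}\,dz\le3e^{-m_{n-1}^2/8}.
\end{equation}
In particular $d_n\le3$, and $d_n\to0$ whether or not $m_n$ is bounded. If $d_n=0$, then $\|X_n\|\le Z_{n-1}$ a.s. Such $n$ contribute nothing to the sums below, and we omit them.

For $x>d_n$ define $u=u_n(x)>0$ by $e^{-u^2}=d_n/x$. By (\ref{increment}),
\begin{equation}\label{ulower}
u^2\ge m_{n-1}^2/8+\log(x/3).
\end{equation}
Call the pair $(n,x)$ \emph{admissible} if $x>d_n$, if (\ref{small}) holds for $\omega_n$ and $N_n$, and if
\begin{equation}\label{admissible}
u\ge\max\{3,(m_n+1)/4\},\qquad xu\ge16,\qquad6u^2\le xe^{xu/80}.
\end{equation}
In checking the first of these we use $(m_n+1)^2/16\le(m_{n-1}+4)^2/16\le m_{n-1}^2/8+2$.

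We claim that every admissible pair satisfies
\begin{equation}\label{basic}
P(\|X_n\|>Z_{n-1}+2x)\le d_n\,e^{-x(m_n+1)/80}.
\end{equation}
By Markov's inequality, $P(f(X_n)>Z_{n-1}+x)\le e^{-u^2}$ for every $f\in F$. Let $F'\subseteq F$ be finite. The variables $f_k(X_k)$, $k<n$, and $f(X_n)$, $f\in F'$, are jointly Gaussian. They can therefore be represented as inner products of one standard Gaussian vector $G$ with vectors of length at most one. In this representation $Z_{n-1}+x=\phi(G)$, with $\phi$ convex and $1$-Lipschitz. Proposition \ref{key} and (\ref{admissible}) yield
\[
P\Big(\max_{f\in F'}f(X_n)>Z_{n-1}+2x\Big)\le\frac{6u^2}{x}e^{-xu/16}d_n\le d_ne^{-xu/20}.
\]
Letting $F'$ increase to a countable dense subset of $F$ proves (\ref{basic}).

The factor $d_n$ is what allows us to sum (\ref{basic}). Indeed, for every non-increasing function $h\ge0$,
\begin{equation}\label{telescoping}
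\sum_{n\ge1}d_nh(m_n)\le\int_0^\infty h(z)\,dz.
\end{equation}

To prove (a), note that $\omega_n(\delta)\le2\eta=1$, and that $\delta^2\log N_n(\delta)$ is bounded by an absolute constant, by Sudakov's inequality. Together with (\ref{ulower}), this shows that there is an absolute $x_0$ such that all pairs $(n,x)$ with $x\ge x_0$ are admissible. Since $Z_n$ is non-decreasing, for these $x$ we have
\[
P\Big(\sup_n(M_n-Z_n)>2x\Big)\le\sum_nP(\|X_n\|>Z_{n-1}+2x)\le\frac{80}{x}e^{-x/80}.
\]
This gives (\ref{uniform}).

To prove (b), fix any $x>0$. Since $d_n\to0$, we have $u_n(x)\to\infty$, so Lemma \ref{tight} gives (\ref{small}) for large $n$. The inequality $u_n(x)\ge(m_n+1)/4$ also holds for large $n$. This is clear if $m_n$ is bounded, and otherwise it follows from (\ref{ulower}) and $m_n\le m_{n-1}+3$. Thus $(n,x)$ is eventually admissible. By (\ref{basic}), (\ref{telescoping}) and the Borel--Cantelli lemma, a.s.\ $\|X_n\|\le Z_{n-1}+2x$ for all large $n$. This proves (\ref{onestep}).

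For (c), note that a stationary sequence is tight, so (b) applies in both cases. Let $S=\sup_k\|X_k\|$. On $\{S=\infty\}$ we have $M_n=\|X_{k(n)}\|$ with $k(n)\le n$ and $k(n)\to\infty$. Hence
\begin{equation}\label{record}
0\le M_n-Z_n\le\|X_{k(n)}\|-Z_{k(n)-1},
\end{equation}
and $M_n-Z_n\to0$ by (b). In the stationary case, the variables $\sup_{k\ge j}\|X_k\|$ decrease in $j$ and have a common law, so $S=\limsup_k\|X_k\|$ a.s. On $\{S<\infty\}$, part (b) then gives $S\le\lim_nZ_n\le S$, and again $M_n-Z_n\to0$. Convergence in $L^p$ follows from (a) by dominated convergence. The zero in (\ref{greedy}) is eventually irrelevant: $Z_n>0$ for large $n$ when $S>0$, and every term vanishes when $S=0$. This gives (\ref{headline}).

We turn to Corollary \ref{rate}. By (a), $Z_n\to\infty$ a.s., so $m_n\to\infty$. Dudley's inequality gives $\omega_k(\delta)\le C_1\delta^{1-\alpha/2}$. It follows that (\ref{small}) holds whenever $x\ge C_2u^{-\kappa}$, where $C_1,C_2$ depend only on $A$ and $\alpha$. Take
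\[
x_n=C_2\big((m_n+1)/4\big)^{-\kappa}.
\]
For large $n$, (\ref{increment}) and (\ref{ulower}) give $x_n>d_n$ and $u=u_n(x_n)\ge(m_n+1)/4$. Therefore $x_n\ge C_2u^{-\kappa}$ and $x_nu\ge C_2u^{1-\kappa}$, so $(n,x_n)$ is eventually admissible. Apply (\ref{basic}), and then (\ref{telescoping}) with $h(z)=\exp(-c(z+1)^{1-\kappa})$ for a suitable $c>0$. We find that a.s.\ $\|X_n\|\le Z_{n-1}+2x_n$ for large $n$.

Next, (\ref{conc}) gives $P(Z_n>m_n+j)\le e^{-j^2/2}$. For each integer $j$, apply this to the last $n$ with $j\le m_n<j+1$, if there is one. It follows that a.s.\ $Z_k\le2m_k+1$ for large $k$. Thus $M_n=\|X_{k(n)}\|\le3m_{k(n)}$ eventually, and (\ref{record}) gives $M_n-Z_n\le2x_{k(n)}=O(M_n^{-\kappa})$.
\end{proof}

\section{Necessary and Sufficient Conditions for the Strong Law}\label{criteria}

In this section the $X_k$ are non-degenerate, and $b_n\ge0$ is the unique solution of
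\begin{equation}\label{bn}
\sum_{k=1}^n\exp\big(-b_n^2/2\Gamma_k^2\big)=1.
\end{equation}
The sequence $b_n$ is non-decreasing. It tends to infinity if $\inf_k\Gamma_k>0$, and it equals $\sqrt{2\log n}$ if all $\Gamma_k=1$. We write $w_k=w_{n,k}$ for the $k$th term in (\ref{bn}).

\begin{theorem}\label{criterion}
Let $\{X_k\}$ be a tight sequence of centered non-degenerate Gaussian vectors in $B$ with $b_n\to\infty$. Whatever their joint law,
\begin{equation}\label{upper}
\limsup_{n\to\infty}[M_n-b_n]\le0\quad\text{a.s.}
\end{equation}
If the sequence is jointly Gaussian, the following are equivalent.
\begin{itemize}
\item[(i)] $M_n-b_n\to0$ a.s.
\item[(ii)] $M_n-b_n\to0$ in probability.
\item[(iii)] $\E M_n-b_n\to0$.
\item[(iv)] For some non-random $f_k\in U^*$,
\[
\liminf_{n\to\infty}\Big[\max_{k\le n}f_k(X_k)-b_n\Big]\ge0\quad\text{a.s.}
\]
\item[(v)] For every $y>0$,
\[
\sup_{g_1,\dots,g_n\in U^*}P\Big(\max_{k\le n}g_k(X_k)>b_n-y\Big)=e^{-o(b_n)}.
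\]
\end{itemize}
When they hold, the functionals of (\ref{greedy}) satisfy (iv). The implication from (iv) to (i) does not need joint Gaussianity.
\end{theorem}

Condition (v) allows the probability to tend to zero, so a crude second moment bound can verify it.

\begin{corollary}\label{correlation}
Let $\{X_k\}$ be a tight sequence of centered Gaussian vectors with $\inf_k\Gamma_k>0$. Suppose that, for some extremal functionals $g_k$, the variables $g_k(X_k)$ are jointly Gaussian with correlations $r_{jk}$ satisfying
\begin{equation}\label{second}
\sum_{j,k\le n}(w_jw_k)^{1/(1+r_{jk}^+)}\le e^{o(b_n)}.
\end{equation}
Then $M_n-b_n\to0$ a.s. Condition (\ref{second}) holds if $r_{jk}\le\rho(|j-k|)$ with $\rho(m)\sqrt{Lm}\to0$.
\end{corollary}

\begin{remark}
Theorem \ref{criterion} contains the limit statements for maxima in Theorem \ref{KZthm}. For those normalized by $\Gamma_k$, apply it to $X_k/\Gamma_k$. For the others, note that $\Gamma_k/\Gamma-1=o((Lk)^{-1/2})$ implies $b_n=\Gamma\sqrt{2Ln}+o(1)$. Indeed, replace $b_n$ in (\ref{bn}) by $\Gamma(\sqrt{2Ln}+y)$ with $y\ne0$ fixed. The terms with $k\le\sqrt n$ then have sum $o(1)$, and the others have sum $\exp(-(y+o(1))\sqrt{2Ln})$.

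For jointly Gaussian sequences, hypothesis (\ref{KZhyp}) thus becomes necessary once the functionals may range over $U^*$. Remark \ref{notnec} shows that this freedom is needed.
\end{remark}

\begin{remark}
The rate $(Lm)^{-1/2}$ in Corollary \ref{correlation} is the one suggested by the scalar expansions in \cite{MY}, and $o$ cannot be replaced by $O$. Let $n_0=0$ and $n_j=\lceil e^{j^4/2}\rceil$ for $j\ge1$. With independent standard normals $\varepsilon_k$ and $\zeta_j$, put
\[
X_k=(1-j^{-2})^{1/2}\varepsilon_k+j^{-1}\zeta_j,\qquad n_{j-1}<k\le n_j.
\]
The correlations at lag $m$ are $O((Lm)^{-1/2})$. Almost surely, the maximum of $|X_k|$ over the $j$th block is $(1-j^{-2})^{1/2}j^2+o(1)$. Hence $M_{n_j}-b_{n_j}\to-1/2$.
\end{remark}

We need one scalar lemma. Its proof combines a union bound with Ehrhard's inequality \cite{ehrhard}. Paouris and Valettas \cite{PV} used that inequality to obtain lower deviations from upper ones, and Chen \cite{chen} combined it with a union bound to study moderate deviations of maxima. Let $\Phi$ be the standard normal distribution function, and let $\Psi=1-\Phi$.

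\begin{lemma}\label{amplify}
Let $\xi_1,\dots,\xi_n$ be centered and jointly Gaussian with $\E\xi_k^2\le\Gamma_k^2\le1$. Put $V=\max_{k\le n}\xi_k$ and $b=b_n$. For $y>0$,
\begin{equation}\label{union}
P(V>b+y)\le\Psi(\sqrt{2by})\le e^{-by}.
\end{equation}
If $0<y<b$ and $P(V>b-y)\ge e^{-by}$, then $P(V\le b-11y)\le e^{-by}$.
\end{lemma}

\begin{proof}
The function $e^{t^2/2}\Psi(t)$ decreases, so $\Psi(\sqrt{s^2+t^2})\le e^{-s^2/2}\Psi(t)$ for $s,t\ge0$. Therefore $P(\xi_k>b+y)\le w_k\Psi(\sqrt{2by})$, and summing gives (\ref{union}).

By Ehrhard's inequality, $\psi(z)=\Phi^{-1}(P(V\le z))$ is concave. Under the last hypothesis some $\xi_k$ is non-degenerate, so $\psi<\infty$. Let $h=\sqrt{2by}$. That hypothesis gives $\psi(b-y)\le h$, and (\ref{union}) gives $\psi(b+4y)\ge2h$. Since $b-y=\frac13(b-11y)+\frac23(b+4y)$, concavity forces $\psi(b-11y)\le-h$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{criterion} and Corollary \ref{correlation}]
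By scaling assume $\Gamma_k\le1$ for all $k$. For $y>0$ the sets $I_j=\{n:jy\le b_n<(j+1)y\}$ are finite intervals of integers, and we disregard the empty ones.

Suppose first that the sequence is jointly Gaussian. Apply (\ref{union}) to $f_1(X_1),\dots,f_n(X_n)$ at the last index $n$ of each $I_j$. The bounds are at most $e^{-jy^2}$, hence summable. By monotonicity, a.s.\ $Z_n\le b_n+2y$ for large $n$. Theorem \ref{main}(b) now gives
\begin{equation}\label{termwise}
\limsup_{n\to\infty}[\|X_n\|-b_n]\le0\quad\text{a.s.}
\end{equation}
In particular this holds for independent vectors with the given laws. By the second Borel--Cantelli lemma, $\sum_nP(\|X_n\|>b_n+y)<\infty$ for each $y>0$. This series depends only on the individual laws, so (\ref{termwise}) holds for every joint law. Since $b_n\uparrow\infty$, (\ref{upper}) follows.

Clearly (i) implies (ii), and (iv) implies (i) by (\ref{upper}). Either of (i) and (ii) forces $M_n\to\infty$ a.s. So Theorem \ref{main}(c) shows that (i) implies (iv), and that (ii) implies (v), with the functionals of (\ref{greedy}).

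Assume (v) and fix $y>0$. For large $n$, Lemma \ref{amplify} applies to suitable variables $g_k(X_k)$ and gives $P(M_n\le b_n-11y)\le e^{-yb_n}$. Use this at the first index of each $I_j$. By the Borel--Cantelli lemma and monotonicity, a.s.\ $M_n\ge b_n-12y$ for large $n$. With (\ref{upper}) this proves (i). Note that this step used joint Gaussianity only for the variables $g_k(X_k)$.

By (\ref{conc}) and finite approximation, $\operatorname{Var}M_n\le1$. Under either (ii) or (iii), the sequence $M_n-b_n$ is therefore bounded in $L^2$. Thus (ii) implies (iii). Under (iii), uniform integrability and (\ref{upper}) give $\E(M_n-b_n)^+\to0$. Hence $\E|M_n-b_n|\to0$, and (ii) follows.

For the corollary, write $b=b_n$, and let $J$ count the $k\le n$ with $g_k(X_k)>b$. Since $\inf_k\Gamma_k>0$, the usual lower bound for $\Psi$ gives $\E J\ge c/b$ for large $n$. Let $\xi,\xi'$ be jointly Gaussian standard normals with correlation $r$, and let $s,t\ge0$. The variance of $s\xi+t\xi'$ is at most $(1+r^+)(s^2+t^2)$, so
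\[
P(\xi>s,\ \xi'>t)\le\exp\Big(-\frac{s^2+t^2}{2(1+r^+)}\Big).
\]
Hence $\E J^2$ is at most the sum in (\ref{second}), and $P(J>0)\ge(\E J)^2/\E J^2\ge e^{-o(b)}$. The proof that (v) implies (i) now applies.

Finally, suppose $r_{jk}\le\rho(|j-k|)$ as stated, and choose $m_0$ with $\rho(m)\le1/3$ for $m>m_0$. We have
\[
\sum_{|j-k|\le m}\sqrt{w_jw_k}\le2m+1,\qquad e^{-Cb^2}\le w_k\le e^{-b^2/2},
\]
where $C$ depends on $\inf_k\Gamma_k$. Pairs with $|j-k|\le m_0$ contribute at most $2m_0+1$ to (\ref{second}). When $m_0<|j-k|\le e^{b^2/8}$, each term is at most $e^{-b^2/4}\sqrt{w_jw_k}$, so these pairs contribute $o(1)$. For the remaining pairs $r_{jk}^+=o(1/b)$ uniformly, and each term is at most $w_jw_ke^{o(b)}$. This proves (\ref{second}).
\end{proof}

\section{Maxima of Continuous Time Processes}\label{continuous}

Let $E$ be a separable Banach space with norm $q$, and let $\{Y(t):t\ge0\}$ be a centered, sample continuous, $E$-valued Gaussian process. As in \cite{KZ}, we regard the pieces
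\[
X_k(t)=Y(k-1+t),\qquad0\le t\le1,
\]
as vectors in the space $B=C_E[0,1]$ of continuous $E$-valued functions with the supremum norm. They are jointly Gaussian, being limits of their polygonal interpolations. Put $M(T)=\sup_{0\le t\le T}q(Y(t))$. Under the assumptions below, one scalar observation in each unit interval recovers $M(T)$ up to $o(1)$, and no mixing condition is needed.

\begin{theorem}\label{ctime}
Suppose either that $Y$ is stationary, or that $\{X_k\}$ is tight and $M(T)\to\infty$ a.s. Then there are non-random times $t_k\in[k-1,k]$ and functionals $h_k\in E^*$ of norm at most one such that
\[
\lim_{T\to\infty}\Big[M(T)-\max_{k\le T}h_k(Y(t_k))\Big]=0\quad\text{a.s.}
\]
\end{theorem}

\begin{corollary}\label{cstat}
Let $Y$ be stationary with $Y(0)$ non-degenerate. Let $h$ be extremal for $Y(0)$, and put $\Gamma^2=\E h(Y(0))^2$. Then $M(T)-\Gamma\sqrt{2LT}$ tends to zero a.s.\ if and only if it does so in probability. This is the case if, along the integers,
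\[
\limsup_{k\to\infty}\sqrt{Lk}\;\E\big[h(Y(0))h(Y(k))\big]\le0.
\]
\end{corollary}

\begin{remark}
For the Ornstein--Uhlenbeck process of \cite[Theorem 4.1]{KZ}, the last covariance equals $\Gamma^2e^{-k/2}$. Its strong law therefore follows without a description of the dual of $C_E[0,1]$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{ctime} and Corollary \ref{cstat}]
Let $F$ consist of the functionals $x\mapsto h(x(t))$, with $t\in[0,1]$ and $h$ in the unit ball of $E^*$. This set determines the norm of $B$. It is weak$^*$ compact, being a continuous image of the compact set of pairs $(t,h)$. For $n\le T<n+1$ we have $Z_n\le M(T)\le M_{n+1}$. Parts (b) and (c) of Theorem \ref{main} give $M_{n+1}-Z_n\to0$ a.s., which proves the theorem.

The set $F$ is symmetric, and its weak$^*$ closed convex hull is $U^*$. The map $f\mapsto\E f(X_k)^2$ is convex and weak$^*$ continuous on $U^*$, so its supremum is attained on $F$. In the stationary case it follows that $\Gamma_k=\Gamma$, that $b_n=\Gamma\sqrt{2\log n}$, and that $x\mapsto h(x(0))$ is extremal for every $X_k$. Theorem \ref{criterion} and Corollary \ref{correlation} give the assertions for integer $T$. They extend to all $T$ because $M(T)$ is monotone and $\sqrt{2L(n+1)}-\sqrt{2Ln}\to0$.
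\end{proof}

\section{The Tail Estimate for a Convex Barrier}\label{barrier}

It remains to prove Proposition \ref{key}, whose assumptions are in force throughout this section. Let $\gamma$ be the law of $G$. For a probability $\nu\ll\gamma$ write $\Ent(\nu)=\int\log(d\nu/d\gamma)\,d\nu$. Put
\[
W_t(z)=\langle t,z\rangle-\phi(z),\qquad D=u^2-1-2\log u.
\]
Each $W_t$ is concave and $2$-Lipschitz, and $\gamma(W_t>0)\le e^{-u^2}$. Since $u\ge3$, we have $D\ge u^2/2$.

\subsection{Exponential Tilts}

The first lemma converts the hypothesis on tails into a bound on means under other measures.

\begin{lemma}\label{entropy}
If $\Ent(\nu)\le D$, then $\int W_t\,d\nu\le0$ for every $t\in T$.
\end{lemma}

\begin{proof}
Let $S(v)=\gamma(W_t>v)$. If $S(0)=0$ there is nothing to prove. Otherwise $S$ is positive near zero. Since $W_t$ is concave and $\gamma$ is log-concave, $\log S$ is concave. Let $-a$ be the slope of a supporting line at zero. We have $a>0$, because $S(0)<1=S(-\infty)$. Thus $S(v)\le\min\{1,e^{-u^2-av}\}$ for all $v$. This says that, under $\gamma$, the variable $aW_t+u^2$ is stochastically dominated by a standard exponential variable. With $\theta=1-u^{-2}$ we obtain
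\[
\int e^{\theta aW_t}\,d\gamma\le\frac{e^{-\theta u^2}}{1-\theta}=e^{-D}.
\]
The entropy inequality now gives
\[
\theta a\int W_t\,d\nu\le\Ent(\nu)+\log\int e^{\theta aW_t}\,d\gamma\le0.\qedhere
\]
\end{proof}

Let $T'=\{s\in T:\gamma(W_s>0)>0\}$. Points outside $T'$ do not affect the probability we wish to bound. For $s\in T'$ and $\beta\ge0$, let $\nu_{s,\beta}$ be the probability whose $\gamma$-density is proportional to $e^{\beta W_s}$. Then
\begin{equation}\label{tiltent}
\Ent(\nu_{s,\beta})=\beta\int W_s\,d\nu_{s,\beta}-\log\int e^{\beta W_s}\,d\gamma.
\end{equation}

\begin{lemma}\label{temperature}
For each $s\in T'$ there is $\beta(s)\ge u/2$ with $\Ent(\nu_{s,\beta(s)})=D$.
\end{lemma}

\begin{proof}
The expression (\ref{tiltent}) is continuous in $\beta$ and vanishes at zero. As $\beta\to\infty$, the mean $\int W_s\,d\nu_{s,\beta}$ tends to $\operatorname{ess\,sup}W_s\in(0,\infty]$. By Lemma \ref{entropy}, the entropy exceeds $D$ for large $\beta$, so it equals $D$ at some $\beta(s)$. The Gaussian logarithmic Sobolev inequality \cite{ledoux} gives
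\[
\Ent(\nu_{s,\beta})\le\frac12\int|\beta\nabla W_s|^2\,d\nu_{s,\beta}\le2\beta^2.
\]
Hence $\beta(s)\ge\sqrt{D/2}\ge u/2$.
\end{proof}

\subsection{The Estimate on One Cell}

Since $\phi$ is convex, the tilts have log-concave densities with respect to $\gamma$. The following result therefore applies to them.

\begin{theorem}[Harg\'e \cite{harge}]\label{hargethm}
Let $\nu$ be a probability on $\R^\ell$ with a log-concave density with respect to $\gamma$, and let $\bar z$ be its mean. For every convex $h:\R^\ell\to[0,\infty)$,
\[
\int h(z-\bar z)\,d\nu(z)\le\int h\,d\gamma.
\]
\end{theorem}

For $s\in T'$ define the cell $A(s)=\{t\in T:|t-s|\le\sqrt{x/\beta(s)}\}$.

\begin{lemma}\label{cell}
For every $s\in T'$,
\[
\gamma\Big(\max_{t\in A(s)}W_t>x\Big)\le\exp\big(-D-x\beta(s)/4\big).
\]
\end{lemma}

\begin{proof}
Write $\beta=\beta(s)$, $\nu=\nu_{s,\beta}$ and $\delta=\sqrt{x/\beta}\le\sqrt{2x/u}$. Let $\bar z$ be the mean of $\nu$, and let $R(z)=\max_{t\in A(s)}\langle t-s,z\rangle$. The function $R$ is convex and $\delta$-Lipschitz, and $\int R\,d\gamma\le\omega(\delta)\le x/4$. By Lemma \ref{entropy}, every $t\in T$ satisfies
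\[
\langle t-s,\bar z\rangle=\int W_t\,d\nu-\int W_s\,d\nu\le-\int W_s\,d\nu.
\]
It follows that
\[
\max_{t\in A(s)}W_t(z)\le W_s(z)-\int W_s\,d\nu+R(z-\bar z).
\]
Using in turn (\ref{tiltent}), Theorem \ref{hargethm} and (\ref{conc}), we get
\begin{align*}
\int\exp\Big(\beta\max_{t\in A(s)}W_t\Big)\,d\gamma
&\le e^{-D}\int e^{\beta R(z-\bar z)}\,d\nu(z)
\le e^{-D}\int e^{\beta R}\,d\gamma\\
&\le\exp\big(-D+\beta x/4+\beta^2\delta^2/2\big)=\exp\big(-D+3\beta x/4\big).
\end{align*}
Markov's inequality completes the proof.
\end{proof}

\subsection{Summation over the Cells}

\begin{proof}[Proof of Proposition \ref{key}]
Choose centers in $T'$ one at a time, each outside the cells of the earlier centers, until $T'$ is covered. For $j\ge0$ put $\beta_j=2^{j-1}u$ and $\delta_j=\sqrt{x/(2\beta_j)}$. By Lemma \ref{temperature}, each center $s$ satisfies $\beta_j\le\beta(s)<2\beta_j$ for exactly one $j\ge0$, and its cell then has radius greater than $\delta_j$. The centers belonging to a given $j$ therefore have mutual distances exceeding $\delta_j$. By (\ref{small}), their number is at most
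\[
N(\delta_j)\le\exp\Big(\frac{x^2}{16\delta_j^2}\Big)=e^{x\beta_j/8}.
\]
Lemma \ref{cell} and the assumption $xu\ge16$ give
\[
\gamma\Big(\max_{t\in T}W_t>x\Big)\le e^{-D}\sum_{j\ge0}e^{-x\beta_j/8}
=e^{-D}\sum_{j\ge0}e^{-2^jxu/16}\le2e^{-D}e^{-xu/16}.
\]
Since $2e^{-D}=2e\,u^2e^{-u^2}\le6u^2e^{-u^2}$, the proposition is proved.
\end{proof}

\end{document}
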